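\documentclass{article}

\usepackage[english]{babel}
\usepackage[a4paper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\meanv}[1]{\langle#1\rangle}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\bxip}{\hat{\bm{\xi}}}
\newcommand{\bs}{\bm{s}}
\newcommand{\bsig}{\bm{\sigma}}
\newcommand{\bphi}{\bm{\phi}}
\newcommand{\bS}{\mathcal{S}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cD}{\mathcal{D}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}

\title{Weakly coupled Boltzmann machines with a planted pattern:\\ exact learning curves and a universal threshold for ferromagnetic teachers}
\author{Claude}
\date{Autonomous unpublished manuscript}

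\begin{document}

\maketitle

\begin{abstract}
A teacher Boltzmann machine hides a sign pattern in the weights of its visible units. A Bayes-optimal student, who knows the rest of the machine, infers the pattern from $M$ examples. With one Gaussian hidden unit this is the Hopfield model with planted patterns. We solve the problem, as $M\to\infty$, for a hidden part of arbitrary size, depth and law, assuming that the visible units are conditionally independent and receive fields of order $M^{-1/2}$. The free entropy is given by a replica symmetric formula in which the teacher enters only through the entropies of randomly masked examples. If the teacher is ferromagnetic, with pair correlations $C_{ij}$, learning is impossible up to $M_c=1/\max_i\sum_{j\neq i}C_{ij}^2$ examples. If it is also homogeneous and has bounded susceptibility, learning starts exactly at $M_c$, with a continuous transition. One antiferromagnetic bond can destroy this law. When the hidden layer is the critical nearest-neighbour Ising model in dimension $d\geq2$, and each visible unit is attached to one hidden spin, the threshold load is positive if and only if $d\geq5$. For $d=2$ the overlap grows as the power $7/6$ of the load.
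\end{abstract}

\section{Introduction}

Which property of a dataset decides how many examples are needed to learn it? Is it enough to know its pair correlations, or does the answer depend on the whole hidden mechanism that produced it?

Alemanno, Camanzi, Manzan and Tantari \cite{ACMT} ask how the size of the training set depends on the architecture of the machine and on the structure of the data. They study a teacher with $N$ visible units and one Gaussian hidden unit, for which the posterior of the student is a Hopfield model with Curie--Weiss patterns. At inverse temperature $\beta<1$, the replica method predicts that learning by generalization starts at $M/N=(1-\beta)^2/\beta^2$. There are similar computations for other priors and for a few hidden units \cite{BGST,HT,HWH,TTT}.

On the rigorous side, a teacher with one hidden unit is a spiked Wishart model, up to the form of the noise, and its mutual information is known \cite{Mio,BMM}. Such formulas extend to finite rank and to finitely many blocks \cite{Ree,CMX} and, for symmetric matrices, to slowly growing rank \cite{BKR}. They rest on a few global overlaps, and do not cover data generated by an unrestricted number of interacting hidden units. The recent solutions of the Hopfield model \cite{CCM,Ali} concern patterns without a planted structure. Moreover, a formula for the free entropy does not locate the learning threshold by itself. The instability of the uninformative solution gives only an upper bound, because a first order transition may come earlier \cite{LKZ}.

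In this work we address both points. We prove a replica symmetric formula with one order parameter per visible unit and no assumption on the law of the hidden units (Theorem \ref{thm:rs}). We then show that for ferromagnetic teachers no transition can precede the threshold predicted by the pair correlations (Theorem \ref{thm:ferro}). The hidden part is allowed to be critical, and then its critical exponents appear in the learning curve (Theorem \ref{thm:lattice}).

We use the adaptive interpolation of Barbier and Macris \cite{BM,BMM} and the pinning method of \cite{Mon,CKPZ}. In those works the overlap concentrates because the free entropy does. This gives no control of the overlap at a single site, and the main new step is a different concentration argument (Lemma \ref{lem:fact}). The threshold rests on the correlation inequality of Ding, Song and Sun \cite{DSS}, which extends to all ferromagnets an information bound known on trees \cite{EKPS}.

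The rest of this Section defines the model. Section \ref{sec:results} treats in turn general, ferromagnetic and critical teachers, and Section \ref{sec:proofs} contains the proofs.

\medskip

Consider a machine with visible units $\bs\in\{-1,1\}^N$, hidden units $\bm\tau$ and joint law
\begin{equation}\label{eq:bm}
P(\bs,d\bm\tau|\bxip)\propto\exp\Big(\sum_{i,a}\hat\xi_i\,w_{ia}\,s_i\tau_a\Big)\,\nu(d\bm\tau).
\end{equation}
The measure $\nu$ is arbitrary: it may contain interactions among the hidden units and any number of deeper layers. The planted pattern $\bxip$ is uniform on $\{-1,1\}^N$ and is the only unknown. Write $s_i=\hat\xi_i\sigma_i$. Given $\bm\tau$, the $\sigma_i$ are independent with means $\phi_i=\tanh(\sum_aw_{ia}\tau_a)$. We use nothing else, so by a \emph{teacher} we mean any law of a vector $\bphi\in[-1,1]^N$. It defines
\begin{equation}
\pi(\bsig)=\E\prod_{i=1}^N\frac{1+\phi_i\sigma_i}{2},\qquad C_{ij}=\E\,\sigma_i\sigma_j .
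\end{equation}
The training set $\bS=\{\bs^\mu\}_{\mu=1}^M$ consists of the entrywise products $\bs^\mu=\bxip\bsig^\mu$, with $\bsig^\mu$ drawn independently from $\pi$.

Throughout we consider sequences of teachers indexed by a scale $n\to\infty$. We assume that they are \emph{weakly coupled}, and we measure the training set by the \emph{load} $\gamma>0$:
\begin{equation}\label{eq:weak}
\max_i\E\,\phi_i^4\leq K/n^2\quad\text{for a constant }K,\qquad M=\lfloor\gamma n\rfloor .
\end{equation}
The size $N$ tends to infinity at an arbitrary rate. The teacher of \cite{ACMT} has one standard Gaussian hidden unit and $w_i=\sqrt{\beta/N}$. For $\beta<1$ it satisfies \eqref{eq:weak} with $n=N$.

To break the spin flip symmetry we give the student a field $y_i=\lambda\hat\xi_i+\sqrt\lambda z_i$, where $\lambda\geq0$ and the $z_i$ are independent standard Gaussians. The random part keeps the model on the Nishimori line. The posterior, with average $\meanv{\cdot}$, is the Gibbs measure of
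\begin{equation}\label{eq:Z}
Z=2^{-N}\sum_{\bxi}e^{\bm y\cdot\bxi-N\lambda/2}\prod_{\mu=1}^M2^N\pi(\bxi\bs^\mu),\qquad F_n(M,\lambda)=\frac1N\E\log Z .
\end{equation}
For independent standard Gaussian hidden units this is a Hopfield model on a weighted graph, with couplings $(ww^T)_{ij}\sum_\mu s_i^\mu s_j^\mu$. We measure learning by the overlap and by the generalization gain,
\begin{equation}
Q_n(\lambda)=\frac1N\E\meanv{\bxi\cdot\bxip},\qquad G_n=\frac nN\,\E\log\big[2^NP(\bs^{M+1}|\bS)\big].
\end{equation}
Thus $G_n$ is the rescaled log-likelihood that the student gains on a new example, compared with a random guess. No external field enters its definition.

\section{Results}\label{sec:results}

\subsection{Learning with an arbitrary hidden structure}

For $z$ standard Gaussian, let
\begin{equation}
g(r)=\E\tanh(r+z\sqrt r),\qquad \psi^*(q)=\frac12\int_0^qg^{-1}(t)\,dt .
\end{equation}
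The function $g$ is an increasing bijection from $[0,\infty)$ to $[0,1)$, and $\psi^*(1)=\log2$. Given $\bm q\in[0,1]^N$, let $S$ contain each site $i$ independently with probability $q_i$, and define
\begin{equation}\label{eq:Psi}
\Psi(\bm q)=\E_S\big[\,|S|\log2-H(\bsig_S)\big],
\end{equation}
where $H(\bsig_S)$ is the entropy of the marginal of $\pi$ on $S$. This is the log-likelihood gain of a student who has no examples but is told the pattern on $S$.

\begin{thm}\label{thm:rs}
For every weakly coupled sequence of teachers, every $\gamma>0$ and every $\lambda\geq0$,
\begin{equation}\label{eq:rs}
F_n(M,\lambda)=\frac1N\max_{\bm q\in[0,1]^N}\Big\{M\Psi(\bm q)+\sum_{i=1}^N\Big(\frac{\lambda q_i}{2}-\psi^*(q_i)\Big)\Big\}+o(1).
\end{equation}
\end{thm}

Call a teacher \emph{homogeneous} if $\pi$ is invariant under a transitive group of permutations of the visible units. The variational problem is then one-dimensional, and the teacher enters through
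\begin{equation}
\rho_n(q)=\frac{2n}{N}\frac{d}{dq}\Psi(q\bm1)=2n\,\E_S\big[\log2-H(\sigma_i|\bsig_{S\setminus i})\big].
\end{equation}
This function measures how well a masked unit can be predicted from a random fraction $q$ of the others. It is nondecreasing and at most $2\sqrt K$. Passing to a subsequence, we assume for homogeneous teachers that $\rho_n\to\rho$ pointwise. None of the bounds below depends on the subsequence.

\begin{proposition}\label{prop:order}
Consider weakly coupled homogeneous teachers, and let $m=m(\gamma)$ be the largest maximizer of $q\mapsto\int_0^q(\gamma\rho-g^{-1})$ on $[0,1]$. Then
\begin{equation}\label{eq:sp}
m=\E\tanh(\hat m+z\sqrt{\hat m}),\qquad \hat m=\gamma\rho(m).
\end{equation}
Both $\liminf_nQ_n(\lambda)$ and $\limsup_nQ_n(\lambda)$ tend to $m$ as $\lambda\downarrow0$. For all but countably many $\gamma$, $G_n\to\frac12\int_0^m\rho$.
\end{proposition}

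The trained student therefore predicts as well as one who is told a random fraction $m$ of the pattern. For one Gaussian hidden unit everything is explicit.

\begin{proposition}\label{prop:cw}
Let $\pi$ be the Curie--Weiss measure at inverse temperature $\beta$. If $\beta<1$ and $n=N$, then
\[
\rho(q)=\frac{\beta^2q}{(1-\beta)(1-\beta+\beta q)} .
\]
If $\beta=1$ and $n=\sqrt N$, then $m=g(c_*\gamma)$, where $c_*=\int x^2e^{-x^4/12}dx\big/\int e^{-x^4/12}dx$.
\end{proposition}

In the first case \eqref{eq:sp} is the equation conjectured in \cite{ACMT}, as one also expects from \cite{Mio,BMM}. The second case lies between the two regimes of that paper, where learning requires one example and order $N$ examples respectively.

\subsection{A universal threshold for ferromagnetic teachers}

Call a teacher \emph{ferromagnetic} if $\pi$ is the law of a subset of the spins of a finite Ising model with nonnegative pair couplings and no external field. This includes every deep Boltzmann machine with binary units, nonnegative weights and no biases. It also includes \eqref{eq:bm} with independent standard Gaussian hidden units and $w\geq0$.

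\begin{thm}\label{thm:ferro}
Consider weakly coupled ferromagnetic teachers, and let
\begin{equation}\label{eq:B}
B=\limsup_{n\to\infty}\;n\max_i\sum_{j\neq i}C_{ij}^2 .
\end{equation}
\begin{itemize}
\item[(i)] If $\gamma B\leq1$, then $G_n\to0$ and $\lim_{\lambda\downarrow0}\limsup_nQ_n(\lambda)=0$. Moreover, every estimator $\tilde\bxi(\bS)\in\{-1,1\}^N$ satisfies $\E(\tilde\bxi\cdot\bxip/N)^2\to0$.
\item[(ii)] Suppose that the teachers are homogeneous, that \eqref{eq:B} is a limit, and that $\sum_{j\neq i}C_{ij}\leq\chi$ for a constant $\chi$. If $\gamma B>1$, then $\liminf_nG_n>0$ and
\begin{equation}\label{eq:linear}
\frac{\gamma B-1}{\gamma B+\chi}\leq m(\gamma)\leq2(\gamma B-1).
\end{equation}
\end{itemize}
\end{thm}

Under the assumptions of (ii), the critical number of examples is thus
\[
M_c\sim\frac1{\chi_{SG}-1},\qquad \chi_{SG}=\sum_jC_{ij}^2 ,
\]
where $\chi_{SG}$ is the spin-glass susceptibility of the data. The depth, the width and the geometry of the teacher matter only through this number, and the transition is always continuous. For Curie--Weiss data $NC_{ij}\to\beta/(1-\beta)$, which gives the line $\beta^{-1}=1+\sqrt\gamma$ of \cite{ACMT}. Without ferromagnetism, pair correlations give no lower bound at all on the threshold.

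\begin{proposition}\label{prop:af}
For every $\gamma>0$ there is a weakly coupled homogeneous sequence of Boltzmann machines, with $n=N$, two hidden spins and a single negative coupling, such that $C_{ij}=1/N$ for all $i\neq j$ and yet $m(\gamma)>0$.
\end{proposition}

For ferromagnets the pair correlations also control the learning curve away from the threshold, with no assumption on the susceptibility. Let $\theta_1,\dots,\theta_N\geq0$ be the eigenvalues of $\Theta=\E\,\bphi\bphi^T$, a matrix that equals $C$ off the diagonal.

\begin{proposition}\label{prop:spec}
For weakly coupled homogeneous ferromagnetic teachers and $0<q<1$,
\begin{equation}
\limsup_{n\to\infty}\frac nN\sum_k\frac{q\theta_k^2}{1+q\theta_k}\;\leq\;\rho(q)\;\leq\;\liminf_{n\to\infty}\frac nN\sum_k\theta_k\log(1+q\theta_k).
\end{equation}
\end{proposition}

The two bounds agree to first order on the modes with $q\theta_k\ll1$, and differ by a logarithmic factor on the others.

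\subsection{Learning from critical data}

We now take a hidden layer that is not of mean-field type. Put a hidden spin $\tau_a=\pm1$ at each site of $(\mathbb Z/L\mathbb Z)^d$, $d\geq2$, and attach $n$ visible units to it, with Boltzmann weight
\begin{equation}\label{eq:lattice}
\exp\Big(\beta\sum_{a\sim b}\tau_a\tau_b+w\sum_a\sum_{k=1}^n\tau_a\sigma_{a,k}\Big),\qquad\tanh w=n^{-1/2}.
\end{equation}
Here $N=nL^d$, and $L\to\infty$ at any rate. The hidden marginal is the nearest-neighbour Ising model. Let $\beta_c$ be its critical point, $c(a)$ its two-point function on $\mathbb Z^d$, and $B(\beta)=\sum_{a\in\mathbb Z^d}c(a)^2\in[1,\infty]$ its bubble diagram.

\begin{thm}\label{thm:lattice}
For the teacher \eqref{eq:lattice} with $0\leq\beta\leq\beta_c$,
\[
m(\gamma)>0\quad\text{if and only if}\quad\gamma>\gamma_c:=1/B(\beta).
\]
The threshold $\gamma_c$ is positive for $\beta<\beta_c$. At $\beta=\beta_c$ it is positive for $d\geq5$ and zero for $d=2,3,4$. For $d=2$ and $\beta=\beta_c$ there are constants $c_1,c_2>0$ such that
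\begin{equation}
c_1\gamma^{7/6}\leq m(\gamma)\leq c_2\gamma^{7/6},\qquad0<\gamma\leq1 .
\end{equation}
\end{thm}

At $\beta_c$ no example is magnetized, so the student cannot learn by memorizing one of them. In dimension at most four it nevertheless generalizes at every positive load.

All these results concern the Bayes-optimal student in the limit $n\to\infty$. They say nothing about running times or mismatched students. Couplings between visible units are covered only when they arise from hidden units satisfying \eqref{eq:weak}.

\section{Proofs}\label{sec:proofs}

We first collect some standard facts. A Gaussian observation of $\hat\xi_i$ of \emph{strength} $r$ is a variable $r\hat\xi_i+\sqrt rz$. The sum of independent such observations is a sufficient statistic, and their strengths add. Conversely, one observation can be split into independent weaker ones by using independent randomness.

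By the relative entropy of a family of observations we mean that of its law with respect to pure noise, that is, independent uniform signs and centred Gaussians of variance $r$. Thus $NF_n$ is the relative entropy of $(\bS,\bm y)$. Its derivative in the strength at site $i$ is $\frac12\E\meanv{\xi_i}^2$ \cite{GSV}. For bounded $X$, the derivative of $\E\meanv{X}^2$ is $\E\Cov(X,\xi_i)^2$, the covariance being that of the posterior.

For a single site the relative entropy is $\psi(r)=\frac12\int_0^rg$. It is convex, and $\psi^*(q)=\sup_{r\geq0}[qr/2-\psi(r)]$. Also $g=\E\meanv{\xi}^2$ and $g'=\E(1-\meanv{\xi}^2)^2$, so that $(1-g)^2\leq g'\leq1-g$. Integrating,
\begin{equation}\label{eq:g}
q+\frac{q^2}2\leq g^{-1}(q)\leq\frac q{1-q}.
\end{equation}
The relative entropy of a sign with mean $u$ is $\kappa(u)=\sum_{k\geq1}u^{2k}/(2k(2k-1))$, and $u^2/2\leq\kappa(u)\leq u^2/2+u^4/4$.

\begin{proof}[Proof of Theorem \ref{thm:rs}]
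\emph{Step 1: bounded fields.} Let $\phi_i'$ be $\phi_i$ clipped to $[-A/\sqrt n,A/\sqrt n]$. By \eqref{eq:weak}, $\|\phi_i-\phi_i'\|_2^2\leq K/(A^2n)$. As in the Lindeberg argument of \cite{KXZ}, replace the signs $s_i^\mu$ one at a time by signs generated from the clipped fields. By the chain rule, one replacement changes the relative entropy by $\E\kappa(X')-\E\kappa(X)$. Here $X$ and $X'$ are the conditional means of $\hat\xi_i\phi_i^\mu$ and $\hat\xi_i\phi_i'^\mu$ given all the other observations. The change is at most
\[
\|\phi_i-\phi_i'\|_2\|\phi_i\|_2+\E\phi_i^4\leq\frac{K^{3/4}}{An}+\frac K{n^2}.
\]
Hence $F_n$ changes by at most $\gamma K^{3/4}/A+o(1)$. The same holds for $M\Psi/N$, uniformly in $\bm q$. Since $A$ is arbitrary, we may assume in the rest of this proof, and in Lemmas \ref{lem:dom}--\ref{lem:fact}, that for a constant $\Gamma$
\begin{equation}\label{eq:bdd}
\phi_i^2\leq p\leq1/8,\qquad Mp\leq\Gamma .
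\end{equation}

\emph{Step 2: interpolation.} Let $\tilde\bsig^\mu$ be a second sample drawn independently from the same fields $\bphi^\mu$. For $a,\epsilon\in[0,1]$, $\bm u\in[0,1]^N$ and $\bm r\in[0,\infty)^N$, show the student:
\begin{itemize}
\item each $s_i^\mu$ with probability $a$, and each $\tilde\sigma_i^\mu$ with probability $u_i$;
\item a Gaussian observation of each $\hat\xi_i$, of strength $r_i$;
\item each whole vector $\bphi^\mu$ with probability $\epsilon$, in which case the example is \emph{pinned}.
\end{itemize}
These choices are independent and known to the student. Let $\cD(a,\bm u,\bm r,\epsilon)$ be the relative entropy of the observed signs and Gaussian variables, conditional on the choices and on the pinned vectors. Let $\meanv{\cdot}$ now be the joint posterior of the pattern and the fields. Put $\bm v_i=(\phi_i^\mu)_{\mu\leq M}$, so that $|\bm v_i|^2\leq\Gamma$, and
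\[
m_i=\E\meanv{\xi_i}^2,\qquad\hat m_i=\E|\meanv{\bm v_i}|^2,\qquad k_i=\E|\meanv{\xi_i\bm v_i}|^2 .
\]
For fixed $n$ these are Lipschitz functions of the parameters. They are nondecreasing, since larger parameters give more information. The relative entropy is affine in the probability of showing any one sign, so Lemma \ref{lem:bit} gives
\begin{equation}\label{eq:der}
\partial_a\cD=\frac12\sum_ik_i+O(Np),\qquad\partial_{u_i}\cD=\frac{\hat m_i}2+O(p),\qquad\partial_{r_i}\cD=\frac{m_i}2 .
\end{equation}
In the chain rule, put the signs of the pinned examples last. Each of them contributes an amount in $[0,p]$, whether or not the pinned vectors are shown. So pinning changes $\cD$ by at most $2\Gamma\epsilon N$, and
\begin{equation}\label{eq:ends}
\begin{split}
\cD(1,\bm0,(\lambda+\epsilon)\bm1,\epsilon)&=NF_n(M,\lambda)+O(\epsilon N),\\
\cD(0,\bm u,\bm r,\epsilon)&=M\Psi(\bm u)+\sum_i\psi(r_i)+O(\epsilon N).
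\end{split}
\end{equation}

For $t\in[0,1]$ set $a=1-t$ and solve $\dot u_i=\alpha_i$, $\dot r_i=\hat\alpha_i$, with $u_i(0)=0$ and $r_i(0)=\lambda+\epsilon$. We use two choices of velocities:
\[
\text{(L)}\quad\alpha_i=q_i\ \text{fixed},\quad\hat\alpha_i=\hat m_i;\qquad\qquad
\text{(U)}\quad\alpha_i=m_i,\quad\hat\alpha_i=g^{-1}(m_i)-\lambda .
\]
In case (L), $0\leq\hat\alpha_i\leq\Gamma$. In case (U), Lemma \ref{lem:dom} gives $r_i-\lambda\leq\hat\alpha_i\leq r_i+4\Gamma$. In both cases the solution exists up to $t=1$, with $0\leq u_i\leq1$ and $\lambda\leq r_i\leq r_*:=e(\lambda+1+4\Gamma)$.

The velocities are nondecreasing in $(\bm u,\bm r,\epsilon)$. By the comparison theorem for cooperative systems the solution is nondecreasing in $\epsilon$. Hence so is $\dot r_i$, and therefore $r_i-\epsilon$. Lemma \ref{lem:fact} then applies at each $t$. By Fubini's theorem we can choose $\epsilon=\epsilon_n\to0$ such that $\sum_i\int_0^1|k_i-m_i\hat m_i|\,dt=o(N)$. By \eqref{eq:der},
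\[
\frac{d\cD}{dt}=\frac12\sum_i\Big[\alpha_i\hat\alpha_i-(m_i-\alpha_i)(\hat m_i-\hat\alpha_i)-(k_i-m_i\hat m_i)\Big]+O(Np).
\]
The middle term vanishes for both choices. With \eqref{eq:ends} we obtain
\begin{equation}\label{eq:sum}
NF_n=M\Psi\Big(\int_0^1\bm\alpha\,dt\Big)+\sum_i\Big[\psi\Big(\lambda+\int_0^1\hat\alpha_i\,dt\Big)-\frac12\int_0^1\alpha_i\hat\alpha_i\,dt\Big]+o(N).
\end{equation}

\emph{Step 3: the two bounds.} In case (L) let $\bm q$ be a maximizer in \eqref{eq:rs}. Since $\psi(r)\geq q_ir/2-\psi^*(q_i)$, the bracket in \eqref{eq:sum} is at least $\lambda q_i/2-\psi^*(q_i)$. This is the lower bound.

In case (U) we have $\psi(\lambda+\hat\alpha_i)=\alpha_i(\lambda+\hat\alpha_i)/2-\psi^*(\alpha_i)$. Put $q_i=\int_0^1\alpha_i\,dt$. By the convexity of $\psi$, and then of $\psi^*$, the bracket is at most
\[
\int_0^1\Big(\frac{\lambda\alpha_i}2-\psi^*(\alpha_i)\Big)dt\leq\frac{\lambda q_i}2-\psi^*(q_i).
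\]
This is the upper bound.
\end{proof}

\begin{lemma}\label{lem:bit}
Let $X\in[-1,1]$, let $\cO$ be a family of observations, and let $s$ be a sign with $\E[s|X,\cO]=X$. Put $X_0=\E[X|\cO]$ and $X_1=\E[X|\cO,s]$. Adding $s$ to $\cO$ increases the relative entropy by $\E\kappa(X_0)$, and
\[
\big|\E\kappa(X_0)-\tfrac12\E X_l^2\big|\leq\E X^4,\qquad l=0,1 .
\]
\end{lemma}

\begin{proof}
The first claim is the chain rule, and the case $l=0$ follows from the bounds on $\kappa$. Let $V=\Var(X|\cO)\leq1-X_0^2$. Then
\[
0\leq\E X_1^2-\E X_0^2=\E\frac{V^2}{1-X_0^2}\leq\E\big[V^2+VX_0^2\big]\leq\E X^4 ,
\]
with $0/0=0$. This gives the case $l=1$.
\end{proof}

\begin{lemma}\label{lem:dom}
Assume \eqref{eq:bdd}. The observations relating to any $k$ examples can be generated from a Gaussian observation of $\bxip$ of strength $4kp$ per site and from independent randomness. In particular $g(r_i)\leq m_i\leq g(r_i+4\Gamma)$.
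\end{lemma}

\begin{proof}
Draw the fields, the $\tilde\bsig^\mu$ and the random choices, none of which involves $\bxip$. Split the Gaussian observation at site $i$ into $k$ parts of strength $4p$. Given $\bxip$, the sign of each part has mean $b\,\hat\xi_i$, where $b\geq\sqrt{2/\pi}\,e^{-2p}\,2\sqrt p\geq\sqrt p$. Multiplying it by an independent sign of mean $\phi_i^\mu/b$ produces $s_i^\mu$.
\end{proof}

Below, $\|\cdot\|$ is the operator norm. The next Lemma is a pinning lemma in the spirit of \cite{Mon,CKPZ}. Its second part says that more information increases $|\meanv{\bm v_i}|^2$ not only on average, but almost sample by sample.

\begin{lemma}\label{lem:pin}
Assume \eqref{eq:bdd}. Let $\cO_\epsilon$ be the observations of the interpolating model, keeping only the examples in a set $\mathcal B$, with $a$ fixed and $\bm u,\bm r$ nondecreasing in $\epsilon$. Let $\bm w$ be a subvector of $(\phi_i^\mu)_{\mu\in\mathcal B}$, and let $\cO'_\epsilon$ be any family of observations that determines $\cO_\epsilon$. Then
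\begin{align}
\int_0^1\E\|\Cov(\bm w|\cO_\epsilon)\|^2\,d\epsilon&\leq\Gamma p,\label{eq:pin}\\
\int_0^1\E\Big(\big|\E[\bm w|\cO_\epsilon]\big|^2-\big|\E[\bm w|\cO'_\epsilon]\big|^2\Big)_+d\epsilon&\leq2\sqrt\Gamma\,(\Gamma p)^{1/4}.\label{eq:mono}
\end{align}
\end{lemma}

\begin{proof}
For \eqref{eq:pin} we may take the whole vector. Let $f=\E|\E[\bm w|\cO_\epsilon]|^2\in[0,\Gamma]$. Pinning example $\nu$ increases $f$ by the mean square change of the conditional expectation. By Cauchy--Schwarz and $w_\nu^2\leq p$, this is at least $p^{-1}\sum_\mu\E\Cov(w_\mu,w_\nu|\cO_\epsilon)^2$, computed with $\nu$ unpinned. These covariances vanish when $\nu$ is pinned. Summing over $\nu$, the partial derivative of $f$ in the pinning probability is at least $p^{-1}\E\|\Cov(\bm w|\cO_\epsilon)\|^2$. The growth of $\bm u$ and $\bm r$ can only increase $f$ further, so integration gives \eqref{eq:pin}.

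Let $\bm w_0,\bm w_1$ be the two conditional expectations in \eqref{eq:mono}. Then $|\bm w_0|^2-|\bm w_1|^2\leq2\bm w_0\cdot(\bm w_0-\bm w_1)$. Given $\cO_\epsilon$, the second moment of $\bm w_0\cdot(\bm w_0-\bm w_1)$ is at most $\Gamma\|\Cov(\bm w|\cO_\epsilon)\|$. Now use \eqref{eq:pin} and Jensen's inequality.
\end{proof}

\begin{lemma}\label{lem:fact}
Assume \eqref{eq:bdd}. Fix $a$, and suppose that every $u_j(\epsilon)$ and every $r_j(\epsilon)-\epsilon$ is nondecreasing on $[0,1]$, with $r_j\leq r_*$. Then, as $M\to\infty$,
\[
\max_i\int_0^{1/2}|k_i-m_i\hat m_i|\,d\epsilon\to0,
\]
at a rate that depends only on $\Gamma$ and $r_*$.
\end{lemma}

\begin{proof}
Fix $i$, and write $\bm v=\bm v_i$ and $R=|\meanv{\bm v}|^2$. Call a bounded random quantity \emph{negligible} if its mean absolute value, integrated over $\epsilon\in[0,1/2]$, tends to zero uniformly in $i$, $N$, the teacher and the path. Constants $c$ depend only on $\Gamma$ and $r_*$.

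We have $|\meanv{\xi_i\bm v}-\meanv{\xi_i}\meanv{\bm v}|^2\leq\|\Cov(\bm v)\|$. So by \eqref{eq:pin}, $k_i-\E[\meanv{\xi_i}^2R]$ is negligible. Since $\hat m_i=\E R$, it remains to show that $R-\E R$ is negligible.

\emph{Smoothing.} Fix $\eta\in(0,1/4]$ and an integer $J$ such that $\delta:=(r_*+8\Gamma)/J\leq\eta$. Divide the observations into batches $D_1,\dots,D_J$. Each batch contains at most $2M/J$ examples and a Gaussian observation of strength $\bm r/J$. Given $\bxip$, the batches are independent. Write $D$ for all of them and $D_{-j}$ for all but $D_j$. Let $\bm y'_h$ be a new Gaussian observation of strength $h$ per site, let $\E'$ integrate its noise only, and put
\[
\bar R=\frac1\eta\int_\eta^{2\eta}\E'\big|\E[\bm v|D,\bm y'_h]\big|^2\,dh .
\]
By \eqref{eq:mono}, $(R-\bar R)_+$ is negligible. Because $r_j-\epsilon$ is nondecreasing, the value of $\E\bar R$ at $\epsilon$ is at most the value of $\E R$ at $\epsilon+2\eta$. Hence
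\begin{equation}\label{eq:smooth}
\int_0^{1/2}\E|\bar R-R|\,d\epsilon\leq2\eta\Gamma+o(1).
\end{equation}

\emph{The effect of one batch.} Fix $j$, and let $\bm w$ be the part of $\bm v$ indexed by the examples outside batch $j$. By Lemma \ref{lem:dom}, we may generate $D_j$ from a Gaussian observation $\bm y''$ of strength $\delta$ and from independent randomness. Define $U_0,U_1,U_2$ in the same way as $\bar R$, with $\bm w$ in place of $\bm v$ and with
\[
D_{-j},\qquad D,\qquad(D_{-j},\bm y'')
\]
respectively in place of $D$. Then $|\bar R-U_1|\leq2\Gamma/J$. Showing the independent randomness as well does not change $U_2$. So by \eqref{eq:mono}, both $(U_0-U_1)_+$ and $(U_1-U_2)_+$ are negligible. Put $X=U_2-U_0$. Its negative part is negligible, and
\begin{equation}\label{eq:batch}
|\bar R-U_0|\leq|X|+2\Gamma/J+\text{negligible terms}.
\end{equation}

Condition on $\bxip$ and $D_{-j}$. By sufficiency, $|\E[\bm w|D_{-j},\bm y'',\bm y'_h]|^2=f(\bm y''+\bm y'_h)$ for a function $f$ with values in $[0,\Gamma]$. Averaging over $\bm y''$ amounts to replacing $h$ by $h+\delta$ in $U_0$. The conditional mean of $X$ is therefore at most $\Gamma\delta/\eta$ in absolute value.

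Moreover, the convolution of $f$ with a Gaussian of variance $h\geq\eta$ is $\Gamma/\sqrt\eta$-Lipschitz, in any dimension. So $X$ is a $\Gamma\sqrt{\delta/\eta}$-Lipschitz function of the standard Gaussian vector in $\bm y''$. The bound on the mean, the negligible negative part and Gaussian concentration give
\[
\E|X|\leq\Gamma\delta/\eta+\text{negligible terms},\qquad\E X^4\leq c\,(\delta/\eta)^2 .
\]
By H\"older's inequality, $\E X^2\leq(\E|X|)^{2/3}(\E X^4)^{1/3}\leq c\,(\delta/\eta)^{4/3}$, up to negligible terms.

\emph{Conclusion.} By gauge invariance, the conditional law of $\bar R$ given $\bxip$ does not depend on $\bxip$. We can therefore apply the Efron--Stein inequality to the $J$ batches. Since $U_0$ does not depend on $D_j$, \eqref{eq:batch} gives
\[
\int_0^{1/2}\Var\bar R\;d\epsilon\leq c\,J\big[(J\eta)^{-4/3}+J^{-2}\big]+o(1).
\]
Combine this with \eqref{eq:smooth}, and let first $M\to\infty$, then $J\to\infty$, then $\eta\to0$.
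\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:order}]
For $i\neq j$, $\partial_i\partial_j\Psi$ is the average of the conditional mutual information of $\sigma_i$ and $\sigma_j$ given $\bsig_{S\setminus\{i,j\}}$, so it is nonnegative. The function maximized in \eqref{eq:rs} is thus supermodular, and the entrywise maximum of two maximizers is a maximizer. Taking the maximum over an orbit of the symmetry group produces a constant maximizer. Hence
\[
F_n(M,\lambda)\to f(\gamma,\lambda)=\max_{q\in[0,1]}\frac12\int_0^q(\gamma\rho+\lambda-g^{-1}).
\]
Since $g^{-1}$ diverges at $1$, we have $m<1$. Optimality gives $\gamma\rho(m+)\leq g^{-1}(m)$, and also $\gamma\rho(m-)\geq g^{-1}(m)$ if $m>0$. As $\rho$ is nonnegative and nondecreasing, \eqref{eq:sp} follows.

The function $F_n$ is convex in $\lambda$, with $2\partial_\lambda F_n=Q_n$. By the envelope theorem, the right derivative of $f$ at $\lambda=0$ is $m/2$. This proves the claim on $Q_n$.

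Finally, $G_n=n[F_n(M+1,0)-F_n(M,0)]$. This is nondecreasing in $M$, because conditioning reduces entropy. By convexity, $G_n\to\partial_\gamma f(\gamma,0)=\frac12\int_0^m\rho$ wherever the derivative exists.
\end{proof}

From now on we write $h_i=\E[\sigma_i|\bsig_{S\setminus i}]=\E[\phi_i|\bsig_{S\setminus i}]$, with $S$ as in \eqref{eq:Psi} and known. By Lemma \ref{lem:bit},
\begin{equation}\label{eq:h}
\big|\partial_i\Psi-\tfrac12\E h_i^2\big|\leq K/n^2 .
\end{equation}
For homogeneous teachers this gives $\rho(q)=\lim_nn\,\E h_i^2$. The next two Lemmas bound $\E h_i^2$ from above and from below.

\begin{lemma}\label{lem:dss}
Consider a finite Ising model with nonnegative couplings and no field. Let $o\neq j$ be two sites, $C_{oj}$ their correlation, and $T$ a set of other sites. Then
\begin{equation}\label{eq:inc}
\E\big(\E[\sigma_o|\bsig_T,\sigma_j]\big)^2-\E\big(\E[\sigma_o|\bsig_T]\big)^2\leq C_{oj}\,\E\Cov(\sigma_o,\sigma_j|\bsig_T)\leq C_{oj}^2 .
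\end{equation}
\end{lemma}

\begin{proof}
Write $\E_{\bm b}$ for the expectation in an external field $\bm b$. Theorem 1.1 of \cite{DSS} states that
\[
\E_{\bm b+\bm h}\sigma_o-\E_{\bm b-\bm h}\sigma_o\leq\E_{\bm h}\sigma_o-\E_{-\bm h}\sigma_o
\]
for all fields $\bm b$ with values in $[-\infty,\infty]$ and $\bm h$ with values in $[0,\infty]$ that are not both infinite at the same site. Let $\bm b$ be $\pm\infty$ on $T$, according to $\bsig_T$, and let $\bm h$ be $+\infty$ at $j$, both being zero elsewhere. Together with the FKG inequality, this shows that
\[
\Delta=\tfrac12\big(\E[\sigma_o|\bsig_T,\sigma_j=1]-\E[\sigma_o|\bsig_T,\sigma_j=-1]\big)\in[0,C_{oj}].
\]
Let $V=\Var(\sigma_j|\bsig_T)\leq1$. The conditional covariance equals $\Delta V$, and the left side of \eqref{eq:inc} equals $\E[\Delta^2V]$.
\end{proof}

\begin{lemma}\label{lem:lin}
Consider a ferromagnetic teacher, $\bm q=q\bm1$, and a set $A$ of visible units with $i\notin A$. Put $b_A=\sum_{j\in A}C_{ij}^2$ and $\chi_A=\max_{j\in A}\sum_{k\in A\setminus j}C_{jk}$. Then $\E h_i^2\geq qb_A/(1+q\chi_A)$.
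\end{lemma}

\begin{proof}
Let $Y=\sum_{j\in A\cap S}C_{ij}\sigma_j$. Then $\E[h_iY]=\E[\sigma_iY]=qb_A$ and $\E Y^2\leq qb_A+q^2\chi_Ab_A$. Apply Cauchy--Schwarz.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ferro}]
(i) Revealing the units of $S\setminus i$ one at a time, Lemma \ref{lem:dss} gives
\begin{equation}\label{eq:sub}
\E h_i^2\leq\sum_{j\neq i}q_jC_{ij}^2 .
\end{equation}
Integrating \eqref{eq:h} along the segment from $\bm0$ to $\bm q$, we obtain
\[
\Psi(\bm q)\leq\frac14\sum_{i\neq j}C_{ij}^2q_iq_j+\frac{NK}{n^2}\leq\frac{B+o(1)}{4n}\sum_iq_i^2+\frac{NK}{n^2}.
\]
By \eqref{eq:g}, $\psi^*(q)\geq q^2/4+q^3/12$. Theorem \ref{thm:rs} then gives, at every load $\gamma'$,
\begin{equation}\label{eq:Fup}
\limsup_nF_n(\lfloor\gamma'n\rfloor,\lambda)\leq\max_{q\geq0}\Big[\frac{(\gamma'B-1)q^2}4+\frac{\lambda q}2-\frac{q^3}{12}\Big].
\end{equation}
At $\gamma'=\gamma$ the right side is at most $\lambda^{3/2}$. Since $F_n$ is nonnegative and convex in $\lambda$, we have $Q_n(\lambda)\leq2F_n(M,2\lambda)/\lambda$, and so $\limsup_nQ_n(\lambda)=O(\sqrt\lambda)$.

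At $\gamma'=(1+\delta)\gamma$ and $\lambda=0$, the right side of \eqref{eq:Fup} is at most $\delta^3/3$. Convexity in $M$ gives $\limsup_nG_n\leq\delta^2/(3\gamma)$ for every $\delta>0$, and $G_n\geq0$.

Finally, $\tilde\bxi\cdot\bm y/\lambda$ estimates $\tilde\bxi\cdot\bxip$ with mean square error $N/\lambda$. The mean posterior variance of $\tilde\bxi\cdot\bxi$ is no larger. Therefore
\[
\E(\tilde\bxi\cdot\bxip)^2\leq\E(\tilde\bxi\cdot\meanv{\bxi})^2+N/\lambda\leq N^2Q_n(\lambda)+N/\lambda .
\]
Divide by $N^2$, and let $n\to\infty$ and then $\lambda\to0$.

(ii) By \eqref{eq:sub} and Lemma \ref{lem:lin}, $qB/(1+q\chi)\leq\rho(q)\leq qB$. By \eqref{eq:sp} and \eqref{eq:g}, $m+m^2/2\leq\gamma Bm$, which is the upper bound in \eqref{eq:linear}. For $0<q<(\gamma B-1)/(\gamma B+\chi)$ we have $\gamma\rho(q)>q/(1-q)\geq g^{-1}(q)$. The function that $m$ maximizes is strictly increasing on this interval, which gives the lower bound.

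For the claim on $G_n$, apply Proposition \ref{prop:order} at a non-exceptional load in $(1/B,\gamma)$, and use that $G_n$ is nondecreasing in $M$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lattice}]
The teacher is homogeneous and ferromagnetic. It is weakly coupled because $\phi_{a,k}=\tau_a/\sqrt n$. Let $\Lambda_\ell=[-\ell,\ell]^d\cap\mathbb Z^d$, let $m_\ell^+$ be the magnetization at the origin of $\Lambda_\ell$ with plus boundary conditions, and put
\[
B_\ell=\sum_{a\in\Lambda_\ell}c(a)^2,\qquad\chi_\ell=\sum_{a\in\Lambda_\ell}c(a).
\]
We use the following known facts.
\begin{itemize}
\item[(a)] For $\beta\leq\beta_c$, $m_\ell^+\to0$ \cite{MW,ADS}. Hence the Gibbs state is unique, and the correlations on the torus converge to $c(a)$.
\item[(b)] $B(\beta)<\infty$ for $\beta<\beta_c$ \cite{ABF}. At $\beta_c$ the bubble diagram is finite for $d\geq5$, by the infrared bound \cite{FSS}, and infinite for $d=3,4$ \cite{DP}.
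\item[(c)] For $d=2$ and $\beta=\beta_c$, $c(a)\asymp(1+|a|)^{-1/4}$ and $m^+_\ell\asymp\ell^{-1/8}$ \cite{MW,DHN}. In particular the bubble diagram is infinite.
\end{itemize}
We claim that, for every $\ell\geq1$,
\begin{equation}\label{eq:sand}
\frac{qB_\ell}{1+q\chi_{2\ell}}\leq\rho(q)\leq qB_\ell+(m_\ell^+)^2 .
\end{equation}
Let $i$ be attached to the origin. The lower bound follows from (a) and Lemma \ref{lem:lin}, with $A$ the set of the other visible units attached to $\Lambda_\ell$.

For the upper bound, note that $n\E h_i^2=\E(\E[\tau_0|\bsig_{S\setminus i}])^2$. This increases if we also reveal the hidden spins outside $\Lambda_\ell$. The visible units attached to those spins are then irrelevant, by the Markov property. Given the outside spins alone, the conditional mean of $\tau_0$ is at most $m_\ell^+$ in absolute value. By Lemma \ref{lem:dss}, applied to \eqref{eq:lattice}, each revealed unit attached to $a\in\Lambda_\ell$ adds at most $(\E\tau_0\tau_a)^2/n$. On average there are at most $qn$ such units, and \eqref{eq:sand} follows.

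Letting $\ell\to\infty$ gives $\rho(q)\leq qB(\beta)$. If $\gamma B(\beta)\leq1$, then $m+m^2/2\leq\gamma\rho(m)\leq m$, and so $m=0$. If $\gamma B(\beta)>1$, choose $\ell$ with $\gamma B_\ell>1$. Then $\gamma\rho(q)>g^{-1}(q)$ for all small $q>0$, and so $m>0$. The statements on $\gamma_c$ follow from (b) and (c).

For $d=2$ and $\beta=\beta_c$, (c) gives $B_\ell\asymp\ell^{3/2}$ and $\chi_\ell\asymp\ell^{7/4}$. With $\ell=\lceil q^{-4/7}\rceil$, both sides of \eqref{eq:sand} are of order $q^{1/7}$, so $\rho(q)\asymp q^{1/7}$. The inequality $m\leq\gamma\rho(m)$ gives $m\leq c_2\gamma^{7/6}$. If $c_1\leq1/2$ is small enough and $\gamma\leq1$, then $\gamma\rho(q)>2q\geq g^{-1}(q)$ for $0<q\leq c_1\gamma^{7/6}$. This gives the lower bound.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:cw}]
Here $\phi_i=\tanh(\tau\sqrt{\beta/N})$, and $\tau$ has density proportional to $e^{-\tau^2/2}\cosh^N(\tau\sqrt{\beta/N})$.

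If $\beta<1$, dominated convergence shows that $\tau$ converges, with all its moments, to a centred Gaussian of variance $1/(1-\beta)$. So \eqref{eq:weak} holds with $n=N$. Let $T=S\setminus i$ and $Y=N^{-1/2}\sum_{j\in T}\sigma_j$, which is bounded in $L^2$. Given $\bsig_T$, the density of $\tau$ is proportional to
\[
e^{-\tau^2/2+\sqrt\beta\,\tau Y}\cosh^{N-|T|}(\tau\sqrt{\beta/N}).
\]
Its variance tends in probability to $1/(1-\beta+\beta q)$, and it is uniformly integrable. Hence $\rho(q)=\beta[(1-\beta)^{-1}-(1-\beta+\beta q)^{-1}]$, as claimed.

If $\beta=1$, the density of $N^{-1/4}\tau$ converges to a multiple of $e^{-x^4/12}$. All moments converge, because $u^2/2-\log\cosh u$ is at least a constant times $\min(u^2,u^4)$. So \eqref{eq:weak} holds with $n=\sqrt N$, and $nC_{ij}=n\E\phi_i^2\to c_*$. Lemma \ref{lem:lin} and the bound $\E h_i^2\leq\E\phi_i^2$ give $\rho(q)=c_*$ for $q>0$. The unique maximizer is then $m=g(c_*\gamma)$.
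\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:af}]
Fix $\alpha\in(0,1/2)$. Couple every visible unit to two hidden spins $\tau_1,\tau_2$ with a weight $w$ such that $\tanh2w=(\alpha N)^{-1/2}$. Choose the negative coupling between $\tau_1$ and $\tau_2$ so that they are equal with probability $\alpha$. Then $\sqrt N\phi_i$ equals $\pm\alpha^{-1/2}$ with total probability $\alpha$, and $0$ otherwise. Thus \eqref{eq:weak} holds and $C_{ij}=1/N$.

Estimate $\sqrt N\phi_i$ by rounding $\sqrt N$ times the empirical mean of $\bsig_{S\setminus i}$ to the nearest of these three values. By Hoeffding's inequality, the error probability is asymptotically at most $2e^{-q/(8\alpha)}$. Hence $\rho(q)\geq1-8\alpha^{-1}e^{-q/(8\alpha)}$, which tends to $1$ as $\alpha\to0$ for each $q>0$. For small $\alpha$ we get $\int_0^{g(\gamma)}(\gamma\rho-g^{-1})>0$, and so $m>0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:spec}]
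Let $Y_j=\sigma_j\bm1_{j\in S}$ and $W=\Theta(I+q\Theta)^{-1}$. We have $\E\,\bphi\bm Y^T=q\Theta$ and $\E\,\bm Y\bm Y^T\preceq qI+q^2\Theta$. Therefore
\begin{equation}\label{eq:W}
\E(\bphi-W\bm Y)(\bphi-W\bm Y)^T\preceq\Theta-qW\Theta=W .
\end{equation}
It follows that $\sum_i\E(\E[\phi_i|\bsig_S])^2\geq\tr(\Theta-W)$. With Lemma \ref{lem:bit}, this is the lower bound.

For the upper bound let $e(q)=\sum_i\E h_i^2$, so that $e(0)=0$. The first inequality in \eqref{eq:inc} gives
\[
e'(q)\leq\sum_{i\neq j}\Theta_{ij}V_{ij},\qquad V_{ij}=\E\Cov(\sigma_i,\sigma_j|\bsig_{S\setminus\{i,j\}}).
\]
Put $\phi_i^\circ=\phi_i\bm1_{i\notin S}$. The matrix $\E\Cov(\bphi^\circ|S,\bsig_S)$ has off-diagonal entries $(1-q)^2V_{ij}$ and a nonnegative diagonal. The conditional expectation minimizes the error in the seminorm $\|\bm X\|_\Theta=(\E\,\bm X^T\Theta\bm X)^{1/2}$. Hence
\[
(1-q)\sqrt{e'(q)}\leq\|\bphi^\circ-(1-q)W\bm Y\|_\Theta\leq(1-q)\|\bphi-W\bm Y\|_\Theta+\|\bphi^\circ-(1-q)\bphi\|_\Theta .
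\]
By \eqref{eq:W}, $\|\bphi-W\bm Y\|_\Theta^2\leq\tr\Theta W$. The square of the last term is $q(1-q)\sum_i\Theta_{ii}^2\leq NK/n^2$. So for every $\delta>0$,
\[
e'(q)\leq(1+\delta)\sum_k\frac{\theta_k^2}{1+q\theta_k}+\frac{(1+\delta^{-1})NK}{n^2(1-q)^2}.
\]
Integrate from $0$ to $q$, multiply by $n/N$, and let $n\to\infty$ and then $\delta\to0$.
\end{proof}

\end{document}
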